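# Quantum minimum description of smooth families with known spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayden, Maloney, Wang and Yang determined, up to $o(1)$, the memory needed to store $n$ copies of a density matrix whose positive eigenvalues are known and distinct and whose eigenbasis is completely unknown. We ask how far this result extends when the eigenbasis is partly known. Fix the dimension and any spectrum, and let the state range over a compact smooth $f$-dimensional submanifold of its unitary orbit. We prove that the optimal cost at worst-case trace-distance error $\delta$ is $\frac f2\log n+\frac k2\log\ln(1/\delta)+c+o(1)$, where first $n\to\infty$ and then $\delta\to0$. Both the integer $k$ and the constant $c$ are explicit. A finite additive constant at vanishing error therefore exists exactly when $k=0$. For a generic full-rank spectrum, the only connected families with $k=0$ are full-dimensional pieces of the unitary orbit and of its block-diagonal versions. For real density matrices with distinct positive eigenvalues and full rank, $k=f$ and the constant shows no eigenvalue repulsion. The lower bound rests on a Koashi–Imoto theorem for Gaussian shift families whose error dependence is almost linear.

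## 1 Introduction

Identical copies of an unknown state fit into a memory logarithmic in their number, provided that no purification has to be preserved. Hayden, Maloney, Wang and Yang [1] found the optimal cost for a full unitary orbit with distinct positive eigenvalues. It is half the dimension of the orbit times $\log n$, plus an explicit constant. That constant stays finite as the error tends to zero, so accuracy costs nothing at this order. We show that this behavior is exceptional among families with known spectrum, and we determine what replaces it.

Fix a spectrum $x_1\ge\cdots\ge x_d\ge0$, and let $\Omega$ be the set of density matrices with this spectrum. A *family* is a compact smooth embedded submanifold $\Theta\subset\Omega$ of dimension $f\ge1$, possibly with boundary. A code of error $\delta$ consists of an encoding channel $\mathcal E$ into a memory $M$ and a decoding channel $\mathcal D$ such that

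$$
\sup_{\rho\in\Theta}\tfrac12\|\mathcal D\circ\mathcal E(\rho^{\otimes n})-\rho^{\otimes n}\|_1\le\delta .
$$

Classical registers count as part of $M$. Let $m_n(\Theta,\delta)$ be the least possible value of $\log\dim M$, with $\log$ in base two.

The answer depends on the tangent spaces of $\Theta$. At $\sigma\in\Omega$, choose an eigenbasis and give a tangent vector $X$ the coordinates

$$
u_{ij}=\frac{X_{ji}}{\sqrt{x_i-x_j}}\qquad(x_i>x_j).
$$

This identifies the tangent space of $\Omega$ with a complex Hilbert space $V$. The real inner product $\operatorname{Re}\langle u,v\rangle$ defines a Riemannian volume on $\Theta$. Let $q$ be the operator on $V$ that multiplies $u_{ij}$ by $x_j/x_i\in[0,1)$. None of these structures depends on the choice of eigenbasis.

For a real subspace $T\subset V$, let $\widehat T$ be the smallest complex $q$-invariant subspace containing $T$. Let $N$ be the real orthogonal complement of $T$ in $\widehat T$, and call $k_T=\dim_{\mathbb R}N$ the *defect* of $T$. In a real orthonormal basis $(v_a)$ of $N$, define

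$$
\Sigma_{ab}=\operatorname{Re}\Big\langle v_a,\frac{1+q^2}{1-q^2}v_b\Big\rangle,\qquad
J_{ab}=\operatorname{Im}\langle v_a,v_b\rangle,\qquad
\mathsf H_T=\frac12\int_{-1}^1(\Sigma+itJ)^{-1}\,dt. \tag{1}
$$

The matrix $\mathsf H_T$ is real and positive definite. Its determinant is taken to be $1$ when $k_T=0$.

Write $T_\sigma$ for the tangent space of $\Theta$ at $\sigma$. Let $k=\max_\sigma k_{T_\sigma}$, and let $\Theta_k$ be the open set on which this maximum is attained.

**Theorem 1 (Optimal memory cost).** *Fix $d$, the spectrum, and a family $\Theta$. Define*

$$
L_\Theta(n,\delta)=\frac f2\log\frac n\pi+\frac k2\log\ln\frac1\delta
+\log\int_{\Theta_k}\frac{d\mathrm{vol}(\sigma)}{\Gamma(1+k/2)\sqrt{\det\mathsf H_{T_\sigma}}}. \tag{2}
$$

*Then*

$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \big|m_n(\Theta,\delta)-L_\Theta(n,\delta)\big|=0 .
$$

The order of limits is part of the statement. We do not claim (2) for errors that decrease with $n$ at a prescribed rate, and the spectrum is fixed throughout.

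For $\Theta=\Omega$ the defect vanishes, and (2) agrees with the cost found in [1]. The next statement delimits the families for which a result of that form can hold.

**Corollary 2 (Existence of an additive constant).** *A family admits a sequence of codes with vanishing error and $\log\dim M_n\le\frac f2\log n+O(1)$ if and only if $k=0$.*

*Suppose also that $\Theta$ is connected, that $x_1>\cdots>x_d>0$, and that the ratios $x_j/x_i$ for $i<j$ are pairwise distinct. Then $k=0$ if and only if, in some fixed basis, $\Theta$ is a full-dimensional piece of the orbit of a diagonal state under a block group $\mathrm U(d_1)\times\cdots\times\mathrm U(d_s)$.*

Real density matrices illustrate the general case. For $x_1>\cdots>x_d>0$ they form a family with $f=k=d(d-1)/2$, and (2) becomes

$$
\frac{d(d-1)}4\log\Big(n\ln\frac1\delta\Big)+\frac12\sum_{i<j}\log\frac{x_i^2+x_j^2}{x_i+x_j}+c_d, \tag{3}
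$$

where $c_d$ depends only on $d$. For the unitary orbit, the spectral term is half the logarithm of the Hilbert–Schmidt volume, which is the link to free entropy in [1, 2]. The same rule would predict $\frac12\sum_{i<j}\log(x_i-x_j)$ for real matrices. In (3) the eigenvalue gaps cancel completely.

The proof reduces the problem locally to displaced thermal states whose displacement lies in $T_\sigma$. The main step is Theorem 5. It says that a channel preserving these states to accuracy $\epsilon$ has a single Kraus operator that fixes them to accuracy $\epsilon^{1-o(1)}$. Such a channel must also transmit coherent states far outside the family, which fill a tube of radius of order $\sqrt{\ln(1/\epsilon)}$ in the $k$ missing directions. The volume of this tube gives the lower bound, and truncating to the tube gives a matching code.

Section 2 discusses earlier work and fixes notation. Section 3 sets up the local model and states the stability theorem. Achievability and the converse follow in Sections 4 and 5. Section 6 proves Corollary 2 and evaluates examples, and Section 7 proves the stability theorem.

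## 2 Background

### 2.1 Related work

Yang, Chiribella and Hayashi obtained the leading memory cost for mixed qubits [3] and for qubit clocks [5]. Hayashi and Tan treated classical families [6]. Yang, Bai, Chiribella and Hayashi [4] proved the leading cost $\frac f2\log n$ for full-rank states with simple spectrum, when each coordinate is either free or fixed. Their protocol estimates the state on a few copies, passes to a Gaussian model, truncates, and amplifies. We use that architecture with a different truncation.

The closest result is [1]. Its converse combines irreducibility of a group orbit with the fact that every decoded state is dominated by $\mathcal D(\mathbb I_M)$. We use the same domination, but a general family has no symmetry to exploit. The letter [2] observes that the memory dimension for the full orbit is a symplectic volume. To our knowledge, neither the defect term in (2) nor the constant for general families was known.

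The Gaussian approximation is quantum local asymptotic normality [7, 8]. We include a short proof for known spectra because [7] assumes distinct positive eigenvalues. Transferring the state by coupling it to a bosonic field is an idea of [8]. The space $\widehat T$ is familiar in estimation theory as the minimal extension invariant under Holevo's commutation operator [9, 10].

Koashi and Imoto characterized the channels that preserve a family exactly [11]; see [12] for sufficiency in the setting of asymptotic normality. This structure can be unstable under approximation [13], and general quantitative results on recoverability appear in [14]. For our purpose, a stability bound $\epsilon^c$ with fixed $c<1$ would not suffice, since it would shrink the tube by a constant factor.

### 2.2 Displaced thermal states

Let $m=\dim_{\mathbb C}V$. On the Fock space over $V$, let $b_\alpha$ be the annihilation operators in an eigenbasis of $q$, and write $u\cdot b^\dagger=\sum_\alpha u_\alpha b_\alpha^\dagger$. Set

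$$
W(u)=e^{u\cdot b^\dagger-\bar u\cdot b},\qquad
\tau=\bigotimes_\alpha(1-q_\alpha)\,q_\alpha^{\,b_\alpha^\dagger b_\alpha},\qquad
\tau_u=W(u)\tau W(u)^\dagger .
$$

A mode with $q_\alpha=0$ is in its vacuum. The coherent states $|v\rangle=W(v)|0\rangle$ satisfy

$$
\pi^{-m}\int_V|v\rangle\langle v|\,dv=\mathbb I,\qquad
\langle v|\tau_u|v\rangle=\det(1-q)\,e^{-\langle v-u,(1-q)(v-u)\rangle}. \tag{4}
$$

The fields $R_v=\frac12(v\cdot b^\dagger+\bar v\cdot b)$ obey $W(u)^\dagger R_vW(u)=R_v+\operatorname{Re}\langle v,u\rangle$.

Identify $V$ with $\mathbb R^{2m}$. Let $\mathsf J$ be the real matrix of multiplication by $-i$, and let $\mathsf S_p$ be the real matrix of $(1+q^p)/(1-q^p)$. Then

$$
\frac{\operatorname{Tr}\tau^pR_vR_w}{\operatorname{Tr}\tau^p}=\frac14\,v^{\mathsf T}(\mathsf S_p+i\mathsf J)w\qquad(p=1,2). \tag{5}
$$

For a real symmetric quadratic form $g(v)=\sum g_{ab}v_av_b$, put $\hat g=\sum g_{ab}R_aR_b$. Conjugating by $W(v)$ shows that

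$$
\|(\hat g-g(v))|v\rangle\|\le C_g(1+|v|). \tag{6}
$$

## 3 The local Gaussian model

### 3.1 Transfer to Gaussian states

In an eigenbasis of $\sigma\in\Omega$, put $Y_{ij}=|i\rangle\langle j|/\sqrt{x_i-x_j}$ for $x_i>x_j$, and define

$$
\sigma(u)=e^{\Xi(u)}\sigma e^{-\Xi(u)},\qquad \Xi(u)=u\cdot Y^\dagger-\bar u\cdot Y .
$$

This is a chart of $\Omega$ near $\sigma$, and its differential is the identification of Section 1. Distances between points of $\Omega$ are Hilbert–Schmidt distances.

**Lemma 3 (Localization and transfer).** *For every $\epsilon>0$ there is $\ell<\infty$ with the following property. For large $n$ there are a splitting $n=n_0+n_1$, an estimator $\hat\rho\in\Theta$ measured on $n_0$ copies, and channels $\mathcal A_\sigma,\mathcal S_\sigma$ for each $\sigma\in\Omega$, such that:*

1. *For every $\rho\in\Theta$, $\Pr[\|\hat\rho-\rho\|_2>\ell/\sqrt n]\le\epsilon$.*
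2. *For every bounded set of $u\in V$ and all sufficiently large $n$, uniformly in $\sigma$, the state $\rho=\sigma(u/\sqrt n)$ satisfies*
$$
\|\mathcal A_\sigma(\rho^{\otimes n_1})-\tau_u\|_1\le\epsilon,\qquad
\|\mathcal S_\sigma(\tau_u)-\rho^{\otimes n}\|_1\le\epsilon .
$$

*Proof.* See Appendix A. ∎

We apply this lemma on small cells. Fix a smooth triangulation of $\Theta$ and a large number $D$. A cubic grid of mesh $D/\sqrt n$ in the coordinates of each simplex partitions $\Theta$ into Borel cells $C_j$. All but $O(n^{(f-1)/2})$ cells are *regular*, meaning that they are whole cubes in the interior of a simplex.

Choose any points $\sigma_j\in C_j$. Magnify the grid cube of $C_j$ by $\sqrt n$ about $\sigma_j$, and map it by the differential of the coordinates to a parallelepiped $Q_j\subset T_{\sigma_j}$. For a compact $Q\subset T$, write $|Q|$ for its volume, $Q^{+a}$ for its closed $a$-neighborhood in $T$, and $Q^{-a}$ for the points of $Q$ at distance at least $a$ from its boundary.

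Taylor's theorem and compactness give the following facts, uniformly in $j$ and $\sigma_j$. The constants do not depend on $D$ or $\ell$, and $o(1)$ refers to $n\to\infty$ with $D,\ell$ fixed.

- **(G1)** $|Q_j|=O(D^f)$, and $|Q_j^{\pm a}|=(1+O(a/D))|Q_j|$ for $a\le D$. For regular cells, $|Q_j|=(1+o(1))\,n^{f/2}\,\mathrm{vol}(C_j)$.
- **(G2)** If $\rho\in\Theta$ is within $\ell/\sqrt n$ of $C_j$, then $\rho=\sigma_j((u+o(1))/\sqrt n)$ for some $u\in Q_j^{+C\ell}$.
- **(G3)** If $C_j$ is regular and $u\in Q_j^{-C\ell}$, then some $\rho=\sigma_j((u+o(1))/\sqrt n)$ lies in $\Theta$, and every point of $\Theta$ within $\ell/\sqrt n$ of $\rho$ belongs to $C_j$.

### 3.2 The truncation form

Fix a real subspace $T\subset V$ of dimension $f$. Since $\widehat T$ is complex and $q$-invariant, the states $\tau_u$ with $u\in T$ factor into a displaced thermal state over $\widehat T$ and a fixed state over $\widehat T^\perp$. The second factor can be discarded and prepared again. In local statements we may therefore assume $\widehat T=V$.

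Define $h(u+v)=v^{\mathsf T}\mathsf H_Tv$ for $u\in T$ and $v\in N$. Since $2m=f+k_T$,

$$
\pi^{-m}\,\big|\{v\in N:h(v)\le E\}\big|=\nu_TE^{k_T/2},\qquad
\nu_T:=\frac{\pi^{-f/2}}{\Gamma(1+k_T/2)\sqrt{\det\mathsf H_T}}. \tag{7}
$$

The next lemma identifies $h$ as the exponent of an average of the operators $\tau_u^2$. The square appears because discarding a subspace also destroys its coherences with the retained subspace, and trace distance detects these at first order.

**Lemma 4 (Properties of $h$).** *Assume $\widehat T=V$.*

1. *$\Sigma+itJ>0$ for $|t|\le1$, and $\mathsf H_T\ge\Sigma^{-1}$.*
2. *$\hat h$ commutes with $W(u)$ for $u\in T$, and $\operatorname{Tr}\tau^2e^{\theta\hat h}<\infty$ for every $\theta<2$.*
3. *For $s>0$, let $\mu_s$ be the centered Gaussian measure on $T$ with variance $s/4$ in each direction. The state*
$$
\omega_s=\frac1{\operatorname{Tr}\tau^2}\int_T\tau_u^2\,d\mu_s(u)
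$$
*is faithful, and $-\ln\omega_s=2\hat h_s+\mathrm{const}$ for quadratic forms $h_s$ that converge to $h$ as $s\to\infty$.*

*Proof.* See Appendix A. ∎

By part 1, $\nu_T$ is bounded uniformly in $T$. The space $\widehat T$ is spanned by the spaces $q^jT$ and $iq^jT$ with $0\le j<m$. Its dimension is therefore lower semicontinuous, and it varies continuously where that dimension is maximal. Thus $\Theta_k$ is open and the integral in (2) is finite and positive.

### 3.3 Stability

From now on $0<\epsilon\le1/3$ and $E=\ln(1/\epsilon)$. An *operation* is a completely positive trace-nonincreasing map.

**Theorem 5 (Gaussian stability).** *Assume $\widehat T=V$, and let $\eta>0$. There is a constant $C=C(q,T,\eta)$ with the following property. Suppose that an operation $\Psi$ on Fock space satisfies*

$$
\|\Psi(\tau_u)-\tau_u\|_1\le\epsilon\qquad(u\in T,\ |u|\le E+2). \tag{8}
$$

*Then there is a contraction $K$ such that $\Psi(\omega)\ge K\omega K^\dagger$ for every state $\omega$, and*

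$$
\|(K-\mathbb I)\tau_u\|_1\le C\epsilon^{1-\eta}\qquad(u\in T,\ |u|\le E). \tag{9}
$$

The operation need not be Gaussian or covariant. The proof is given in Section 7.

## 4 Achievability

We first compress the Gaussian model, using a phase-space localization operator of the kind studied in [15].

**Proposition 6 (Gaussian code).** *There are a margin $r=C_0\sqrt E$ and numbers $\kappa_T^+(\epsilon)\le C_0E^{k_T/2}$, with $C_0$ independent of $T$, such that $\kappa_T^+(\epsilon)/E^{k_T/2}\to\nu_T$ as $\epsilon\to0$ and the following holds. For each nonempty compact $Q\subset T$, the states $\tau_u$ with $u\in Q$ have a code with trace-norm error at most $3\epsilon$ and memory dimension at most $\kappa_T^+(\epsilon)\,|Q^{+r}|$.*

*Proof.* Assume $\widehat T=V$. It suffices to find a projector $\Pi$ of the stated rank with $\|(\mathbb I-\Pi)\tau_u\|_1\le\epsilon$ on $Q$. Projecting onto $\Pi$, and substituting a fixed state on failure, then has error at most $3\epsilon$.

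For a constant $C_1$ and $r_1=C_1\sqrt E$, set

$$
F=\pi^{-m}\int_{Q^{+r_1}}du\int_{v\in N,\,|v|\le r_1}dv\ |u+v\rangle\langle u+v| .
$$

By (4), $0\le F\le\mathbb I$. We can choose $C_1$, independently of $T$, so that $\operatorname{Tr}\tau_u(\mathbb I-F)\le\epsilon^3$ for $u\in Q$.

For the uniform bound, take $\Pi=1[F\ge1/2]$. Its rank is at most $2\operatorname{Tr}F\le C_0E^{k_T/2}|Q^{+r_1}|$ for a suitable $C_0\ge C_1$. Cauchy–Schwarz gives $\|(\mathbb I-\Pi)\tau_u\|_1\le\sqrt{2\epsilon^3}\le\epsilon$.

For the sharp bound, fix $0<\eta<1$ and set

$$
P=1[\hat h\le(1+\eta)E],\qquad \Pi=1[PFP\ge1-\eta].
$$

Lemma 4(2) gives $\|(\mathbb I-P)\tau_u\|_2^2=O(\epsilon^{2+\eta})$ for all $u\in T$. Since $\eta(\mathbb I-\Pi)\le(\mathbb I-P)+P(\mathbb I-F)P$, for $u\in Q$ we have

$$
\eta\|(\mathbb I-\Pi)\tau_u\|_2^2\le3\|(\mathbb I-P)\tau_u\|_2^2+2\operatorname{Tr}\tau_u^2(\mathbb I-F)=O(\epsilon^{2+\eta}).
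$$

All but $\epsilon^2$ of the trace of $\tau_u$ lies on $O(E^m)$ eigenvectors. Hence $\|(\mathbb I-\Pi)\tau_u\|_1\le O(E^{m/2}\epsilon^{1+\eta/2})+\epsilon^2$. This is at most $\epsilon$ below a threshold that does not depend on $Q$.

It remains to bound the rank. Because $P$ commutes with displacements in $T$,

$$
(1-\eta)\operatorname{rank}\Pi\le\operatorname{Tr}PF=\pi^{-m}|Q^{+r_1}|\int_{v\in N,\,|v|\le r_1}\langle v|P|v\rangle\,dv .
$$

Where $h(v)\ge(1+2\eta)E$, the integrand is $O(1/E)$ by (6) and Chebyshev's inequality. By (7), the right side is therefore at most

$$
\big((1+2\eta)^{k_T/2}\nu_T+o(1)\big)E^{k_T/2}|Q^{+r_1}| .
$$

Let $\eta$ tend to zero slowly with $\epsilon$. ∎

The protocol for $\Theta$ uses one such code in each cell. Its memory is $M=\bigoplus_jM_j$.

> **Compression scheme**
>
> **Encoding.**
> 1. Measure $\hat\rho$ on $n_0$ copies and find the cell $C_j$ containing it.
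> 2. Apply $\mathcal A_{\sigma_j}$ to the other copies.
> 3. Apply the Gaussian encoder for $Q_j^{+C\ell}$ and store the result in $M_j$.
>
> **Decoding.**
> 1. Measure $j$ and apply the corresponding Gaussian decoder.
> 2. Apply $\mathcal S_{\sigma_j}$.

**Theorem 7 (Achievability).** *Every family satisfies*

$$
\limsup_{\delta\to0}\limsup_{n\to\infty}\,[m_n(\Theta,\delta)-L_\Theta(n,\delta)]\le0 .
$$

*Proof.* Use Lemma 3 and Proposition 6 with $\epsilon=\delta/4$. A failed estimate contributes at most $2\epsilon$ to the trace-norm error. Otherwise (G2) applies, and the two transfers and the Gaussian code contribute at most $5\epsilon+o(1)$. The trace distance is thus at most $\delta$ for large $n$.

Choose $\sigma_j$ so that $\kappa^+_{T_{\sigma_j}}(\epsilon)$ is within $1/n$ of its infimum over $C_j$. Sum the memory dimensions using (G1), and let $n\to\infty$ and then $D\to\infty$. The irregular cells contribute $o(n^{f/2})$, so

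$$
\limsup_{n\to\infty}n^{-f/2}\,2^{m_n(\Theta,\delta)}\le\int_*\kappa^+_{T_\sigma}(\epsilon)\,d\mathrm{vol}(\sigma).
$$

Here $\int_*$ is the supremum of the integrals of measurable minorants.

After division by $E^{k/2}$, the integrand is uniformly bounded. It tends to $\nu_{T_\sigma}$ on $\Theta_k$ and to zero elsewhere. The reverse Fatou lemma, applied to nonnegative minorants, bounds the limit superior by $\int_{\Theta_k}\nu_{T_\sigma}\,d\mathrm{vol}$. Since $E/\ln(1/\delta)\to1$, the claim follows. ∎

## 5 Converse

Theorem 5 forces a good code to transmit coherent states throughout the tube used in Section 4. The next proposition counts them.

**Proposition 8 (Gaussian memory bound).** *There are numbers $0\le\kappa_T^-(\epsilon)\le\nu_TE^{k_T/2}$, with $\kappa_T^-(\epsilon)/E^{k_T/2}\to\nu_T$ as $\epsilon\to0$, such that the following holds. Let $Q\subset T$ be compact, and let $\Psi$ be an operation with $\|\Psi(\tau_u)-\tau_u\|_1\le\epsilon$ for all $u\in Q^{+(E+2)}$. If $\Psi(\omega)\le B$ for every state $\omega$, then*

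$$
\operatorname{Tr}B\ge\kappa_T^-(\epsilon)\,|Q| .
$$

*Proof.* Preparing the thermal state over $\widehat T^\perp$ at the input, and tracing out these modes at the output and in $B$, reduces the claim to $\widehat T=V$.

Fix $0<\eta<1/4$ and let $\mathcal B=\{v\in N:h(v)\le(1-4\eta)E\}$. By Lemma 4(3), we can fix $s$, independently of $\epsilon$, so that $h_s\le(1-3\eta)E$ on $\mathcal B$.

Suppose first that $0\in Q$, and take $K$ from Theorem 5. Since $\mu_s(|u|>E)=O(\epsilon^2)$,

$$
\|(K-\mathbb I)\omega_s^{1/2}\|_2^2=\frac1{\operatorname{Tr}\tau^2}\int_T\|(K-\mathbb I)\tau_u\|_2^2\,d\mu_s(u)=O(\epsilon^{2-2\eta}).
$$

For $P=1[\omega_s\ge\epsilon^{2-4\eta}]$, this gives $\|(K-\mathbb I)P\|=O(\epsilon^\eta)$.

The projector $P$ equals $1[\hat h_s\le(1-2\eta)E+\mathrm{const}]$. For $v\in\mathcal B$ we have $|v|=O(\sqrt E)$, so (6) gives $\|(\mathbb I-P)|v\rangle\|=O(E^{-1/2})$. Therefore $K|v\rangle=|v\rangle+o(1)$, and

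$$
\langle v|B|v\rangle\ge\langle v|\Psi(|v\rangle\langle v|)|v\rangle\ge|\langle v|K|v\rangle|^2\ge1-o(1).
$$

The error term does not depend on $\Psi$ or on $v\in\mathcal B$. Conjugating $\Psi$ by $W(u)$ gives the same bound at $u+v$ for every $u\in Q$, whether or not $0\in Q$. Integrating with (4) and (7) yields

$$
\operatorname{Tr}B\ge(1-o(1))(1-4\eta)^{k_T/2}\nu_TE^{k_T/2}|Q| .
$$

Let $\eta$ tend to zero slowly with $\epsilon$. ∎

**Theorem 9 (Converse).** *Every family satisfies*

$$
\liminf_{\delta\to0}\liminf_{n\to\infty}\,[m_n(\Theta,\delta)-L_\Theta(n,\delta)]\ge0 .
$$

*Proof.* Let $(\mathcal E,\mathcal D)$ be any code of error $\delta$, and apply Lemma 3 with accuracy $\delta$. Let $\mathcal L_j$ be the operation that measures $\hat\rho$ on the first $n_0$ systems, retains the event $\hat\rho\in C_j$, and applies $\mathcal A_{\sigma_j}$ to the rest. Define

$$
\Psi_j=\mathcal L_j\circ\mathcal D\circ\mathcal E\circ\mathcal S_{\sigma_j},\qquad B_j=\mathcal L_j(\mathcal D(\mathbb I_M)).
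$$

Every memory state is at most $\mathbb I_M$, so $\Psi_j(\omega)\le B_j$ for all states $\omega$. Since $\sum_j\mathcal L_j$ preserves the trace,

$$
\sum_j\operatorname{Tr}B_j=\dim M .
$$

For a regular cell and $u\in Q_j^{-C\ell}$, take $\rho$ from (G3). In trace norm, preparation contributes an error $\delta+o(1)$, the code contributes $2\delta$, and $\mathcal L_j$ contributes $2\delta+o(1)$. Hence $\|\Psi_j(\tau_u)-\tau_u\|_1\le\epsilon:=6\delta$ for large $n$. Proposition 8 gives

$$
\dim M\ge\sum_{j\ \mathrm{regular}}\kappa^-_{T_{\sigma_j}}(\epsilon)\,\big|Q_j^{-(C\ell+E+2)}\big| .
$$

Choose $\sigma_j$ so that $\kappa^-_{T_{\sigma_j}}(\epsilon)$ is within $1/n$ of its supremum over $C_j$. Using (G1), let $n\to\infty$ and then $D\to\infty$. We obtain

$$
\liminf_{n\to\infty}n^{-f/2}\,2^{m_n(\Theta,\delta)}\ge\int^*\kappa^-_{T_\sigma}(\epsilon)\,d\mathrm{vol}(\sigma),
$$

where $\int^*$ is the infimum of the integrals of measurable majorants. Divide by $E^{k/2}$ and apply Fatou's lemma to these majorants on $\Theta_k$. ∎

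Theorems 7 and 9 together prove Theorem 1.

## 6 Families with a finite additive constant

*Proof of Corollary 2.* If $k=0$, then $L_\Theta$ does not depend on $\delta$. A diagonal choice $\delta_n\to0$ in Theorem 1 gives the required codes. If $k>0$, a sequence with vanishing error eventually has error below each fixed $\delta$. Theorem 1 then forces $\log\dim M_n-\frac f2\log n\to\infty$.

Under the additional assumptions, $q$ has simple spectrum, so its invariant complex subspaces are the coordinate subspaces. If $k=0$, each $T_\sigma$ therefore corresponds to a set $S$ of pairs $(i,j)$. By continuity and connectedness, $S$ does not depend on $\sigma$.

Let $\mathfrak h$ be the space of anti-Hermitian matrices supported on the diagonal and on the pairs in $S$. Take the preimage of the interior of $\Theta$ under $g\mapsto g\operatorname{diag}(x)g^\dagger$. It is a connected submanifold of $\mathrm U(d)$ whose tangent space at $g$ is $g\mathfrak h$. The left-invariant vector fields from $\mathfrak h$ are tangent to it, and so are their brackets. Thus $\mathfrak h$ is a Lie algebra.

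Commutators of matrices supported on $\{i,j\}$ and $\{j,l\}$ span those supported on $\{i,l\}$. It follows that $S$ consists of all pairs within the blocks of a partition. The connected preimage lies in one coset of the corresponding block group, which proves the claim. Conversely, the tangent spaces of such an orbit are coordinate subspaces. ∎

**Real density matrices.** Let $x_1>\cdots>x_d>0$ and take $\Theta$ to be the $\mathrm O(d)$ orbit. In a real eigenbasis, $T$ consists of the real vectors and $N=iT$. Thus $J=0$, $\mathsf H_T=\Sigma^{-1}$, and

$$
\frac1{\sqrt{\det\mathsf H_T}}=\prod_{i<j}\sqrt{\frac{x_i^2+x_j^2}{x_i^2-x_j^2}},\qquad
\mathrm{vol}(\Theta)=\prod_{i<j}\sqrt{x_i-x_j}\ \prod_{j=1}^d\frac{\pi^{j/2}}{\Gamma(j/2)} .
$$

The last factors are the volumes of $\mathbb{RP}^{j-1}$. This proves (3), with

$$
2^{c_d}=\frac{\pi^{d/2}}{\Gamma\big(1+d(d-1)/4\big)\prod_{j=1}^d\Gamma(j/2)} .
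$$

For $d=2$ the family is a mixed qubit clock on a great circle. In the limit of Theorem 1, its optimal memory dimension is $2\sqrt{(x_1^2+x_2^2)\,n\ln(1/\delta)}$.

**Qudit clocks.** Take a spectrum as in the second part of Corollary 2, and a short arc $e^{-itH}\sigma e^{itH}$. If every off-diagonal entry of $H$ is nonzero in the eigenbasis of $\sigma$, then $\widehat T=V$. The family has one parameter, yet $k=d^2-d-1$.

**Pure states.** Here $q=0$, so $k=0$ exactly when the tangent spaces are complex. In general $\Sigma=\mathbb I$. If the nonzero eigenvalues of $J$ are $\pm ic_j$, then

$$
\frac1{\sqrt{\det\mathsf H_T}}=\prod_j\frac{c_j}{\operatorname{artanh}c_j} .
$$

The numbers $c_j$ are cosines of Kähler angles of $N$.

**Spin one.** For mixed states, complex tangent spaces are not enough. Rotate $\operatorname{diag}(x_1,x_2,x_3)$, with $x_1>x_2>x_3>0$, by the spin-one representation of $\mathrm{SU}(2)$. The tangent space is a complex line with nonzero components $u_{12}$ and $u_{23}$. It is $q$-invariant exactly when $x_2^2=x_1x_3$. A finite additive constant therefore exists for thermal spin states, while every other such spectrum has $k=2$.

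## 7 Trace-norm stability of Gaussian families

We now prove Theorem 5. A moment argument first shows that a dilation of $\Psi$ almost commutes with all the fields. This isolates one Kraus operator and gives an error close to $\epsilon^{1/2}$. The resulting linear equation for that operator then improves the exponent to almost one.

### 7.1 Technical preliminaries

We may assume that $\epsilon$ is small. Write $a\lesssim\epsilon^p$, or $a=\tilde O(\epsilon^p)$, if $|a|\le C_\eta\epsilon^{p-\eta}$ for every $\eta>0$, with constants independent of $\epsilon$ and $\Psi$. Powers of $E$ are absorbed by this notation. A *polynomial* means a fixed polynomial in $b_\alpha,b_\alpha^\dagger$.

**Differentiation.** Let $F$ be a smooth function from $[0,1]$ to a Banach space, with each derivative bounded independently of $\epsilon$ and $\Psi$. Then

$$
\sup_t\|F(t)\|\lesssim\epsilon^p\quad\Longrightarrow\quad\|F'(0)\|\lesssim\epsilon^p. \tag{10}
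$$

Indeed, a finite-difference formula of order $l$ with step $s$ gives $\|F'(0)\|\le C_l(s^{-1}\sup\|F\|+s^l)$. Take $s=\epsilon^\eta$ and $l$ large. We use this for bounded linear images of $\tau_{tu}$ and of $W(tu)\tau^{1/2}$, which are smooth in trace norm and in Hilbert–Schmidt norm respectively.

**Cutoff.** Let $\mathcal N$ be the total number operator. For small $c>0$ we have $\operatorname{Tr}\tau_ue^{c\mathcal N}\le Ce^{C|u|^2}$. Hence, for a large constant $C_2$, the projector $\Pi=1[\mathcal N\le C_2E^2]$ satisfies

$$
\|(\mathbb I-\Pi)(1+\mathcal N)^a\tau_u^{1/2}\|_2=O(\epsilon),\qquad\|P\Pi\|\le E^{O(1)}, \tag{11}
$$

for $|u|\le E+2$, every fixed $a$, and every polynomial $P$.

**Fields as derivatives.** Let $\dot\tau_v=\frac d{dt}\tau_{tv}|_{t=0}$. Using $b_\alpha\tau=q_\alpha\tau b_\alpha$, we find

$$
\dot\tau_v=\sum_\alpha(1-q_\alpha)\big(v_\alpha b_\alpha^\dagger\tau+\bar v_\alpha\tau b_\alpha\big). \tag{12}
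$$

Extend $v\mapsto R_v$ and $v\mapsto\dot\tau_v$ complex-linearly from $\mathbb R^{2m}$ to $\mathbb C^{2m}$. Then $\operatorname{Tr}R_z^\dagger\dot\tau_v=z^\dagger v$. By (12), each $R_z\tau$ lies in the complex span of the $\dot\tau_v$. Pairing with the fields and using (5) identifies it as

$$
R_z\tau=\tfrac14\,\dot\tau_{(\mathsf S_1+i\mathsf J)z}. \tag{13}
$$

**Lemma 10 (Drift matrices).** *Assume $\widehat T=V$, and let $P_T$ be the real orthogonal projection onto $T$. There is a constant $C$ such that every real $2m\times2m$ matrix $\Lambda$ satisfies*

$$
\|\Lambda\|\le C\Big(\|\Lambda P_T\|+\max_{|z|\le1}\big[-\operatorname{Re}z^\dagger\Lambda(\mathsf S_1+i\mathsf J)z\big]\Big).
$$

*Proof.* By homogeneity and compactness, it suffices to show that $\Lambda=0$ when the right side vanishes. In that case $\Lambda(\mathsf S_1+i\mathsf J)$ has positive semidefinite Hermitian part. Averaging with its complex conjugate shows the same for $\Lambda\mathsf S_1$. A matrix with this property has the same kernel as its adjoint.

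Let $u\in\ker\Lambda$ be real, and put $z=\mathsf S_1^{-1}u$. From $\Lambda\mathsf S_1z=0$ we obtain $\Lambda^{\mathsf T}z=0$. Thus $z$ is in the kernel of the adjoint of $\Lambda(\mathsf S_1+i\mathsf J)$, so $\Lambda(\mathsf S_1+i\mathsf J)z=0$. Taking imaginary parts gives $\Lambda\mathsf J\mathsf S_1^{-1}u=0$.

Hence $\ker\Lambda\subset V$ is invariant under $-i(1-q)/(1+q)$. The eigenvalues of this operator lie on the negative imaginary axis, and a real polynomial can take arbitrary complex values at finitely many such points. So $\ker\Lambda$ is invariant under both $i$ and $q$. It contains $T$, and therefore equals $V$. ∎

### 7.2 Proof

*Stage 1: commutation with the fields.* Write $\Psi(X)=\operatorname{Tr}_{\mathcal K}ZXZ^\dagger$, where $Z$ is a contraction from Fock space to its tensor product with an environment $\mathcal K$. Let $Z'=\Pi Z$ and $\Psi'=\Pi\Psi(\cdot)\Pi$. By (11), $\Psi'$ satisfies (8) with $O(\epsilon)$ in place of $\epsilon$. We claim that

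$$
\|(R_zZ'-Z'R_z)\tau_u^{1/2}\|_2\lesssim\epsilon^{1/2}\qquad(|z|\le1,\ u\in T,\ |u|\le E+1). \tag{14}
$$

We write the argument for $u=0$. For other $u$, conjugate the states and fields by $W(u)$. This shifts $R_z$ by a scalar $O(E)$, which leaves the commutator unchanged and costs only powers of $E$ in (11).

Define a real matrix $\Lambda$ by

$$
z^\dagger\Lambda v=\operatorname{Tr}R_z^\dagger\big(\dot\tau_v-\Psi'(\dot\tau_v)\big).
$$

For a unit vector $v\in T$, (10) gives $\|\dot\tau_v-\Psi'(\dot\tau_v)\|_1\lesssim\epsilon$. The outputs of $\Psi'$ are supported on $\Pi$, so (11) converts trace-norm bounds into moment bounds:

$$
\|\Lambda P_T\|\lesssim\epsilon,\qquad \operatorname{Tr}R_z^\dagger R_z\big(\Psi'(\tau)-\tau\big)=\tilde O(\epsilon).
$$

Expand the square of the commutator, and use $\|Z'\|\le1$ and (13). This gives

$$
\begin{aligned}
\|(R_zZ'-Z'R_z)\tau^{1/2}\|_2^2
&\le\operatorname{Tr}R_z^\dagger R_z\Psi'(\tau)+\operatorname{Tr}R_z^\dagger R_z\tau-2\operatorname{Re}\operatorname{Tr}R_z^\dagger\Psi'(R_z\tau)\\
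&=\tfrac12\operatorname{Re}z^\dagger\Lambda(\mathsf S_1+i\mathsf J)z+\tilde O(\epsilon).
\end{aligned}
$$

The left side is nonnegative, so Lemma 10 gives $\|\Lambda\|\lesssim\epsilon$. Substituting this back into the same inequality proves (14).

*Stage 2: a dominant Kraus operator.* We use the spectral gap of the quantum Ornstein–Uhlenbeck semigroup [16] in the following elementary form. On Hilbert–Schmidt operators $Y$, define

$$
c_\alpha Y=\frac{b_\alpha Y-\sqrt{q_\alpha}\,Yb_\alpha}{\sqrt{1-q_\alpha}},\qquad
c'_\alpha Y=\frac{Yb_\alpha^\dagger-\sqrt{q_\alpha}\,b_\alpha^\dagger Y}{\sqrt{1-q_\alpha}} .
$$

These are the annihilation operators of the doubled Fock space after two-mode squeezing, and their joint vacuum is $\tau^{1/2}$. Their number operator is at least one on the complement of that vacuum.

Take $Y=Z'\tau^{1/2}$. Since $b_\alpha\tau^{1/2}=\sqrt{q_\alpha}\,\tau^{1/2}b_\alpha$, the two numerators are

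$$
(b_\alpha Z'-Z'b_\alpha)\tau^{1/2}\qquad\text{and}\qquad\sqrt{q_\alpha}\,(Z'b_\alpha^\dagger-b_\alpha^\dagger Z')\tau^{1/2}.
$$

By (14), $Y$ is within $\tilde O(\epsilon^{1/2})$ of $\tau^{1/2}\otimes e$ for some $e\in\mathcal K$. As $\|Y\|_2^2=1-O(\epsilon)$, we may take $e$ to be a unit vector.

The same vector works at every base point. For $u\in T$ with $|u|\le E+1$, (14) bounds the $t$-derivative of $W(-tu)Z'W(tu)\tau^{1/2}$ by $\tilde O(\epsilon^{1/2})$ on $[0,1]$. Also $\|(Z-Z')\tau_u^{1/2}\|_2^2=\operatorname{Tr}(\mathbb I-\Pi)\Psi(\tau_u)=O(\epsilon)$. Therefore

$$
\|(Z-\mathbb I\otimes|e\rangle)\tau_u^{1/2}\|_2\lesssim\epsilon^{1/2}\qquad(u\in T,\ |u|\le E+1). \tag{15}
$$

Define

$$
K=(\mathbb I\otimes\langle e|)Z,\qquad G=K-\mathbb I,\qquad\Delta=-(G+G^\dagger).
$$

Then $K$ is a Kraus operator of $\Psi$, and $\Delta\ge0$ because $K$ is a contraction. By (15), $\|G\tau_u^{1/2}\|_2\lesssim\epsilon^{1/2}$, and the other Kraus operators have total weight $\tilde O(\epsilon)$ on $\tau_u$. Expanding $K\tau_uK^\dagger$ in (8), and then taking a trace, gives

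$$
\|G\tau_u+\tau_uG^\dagger\|_1\lesssim\epsilon,\qquad\operatorname{Tr}\Delta\tau_u\lesssim\epsilon\qquad(u\in T,\ |u|\le E+1). \tag{16}
$$

*Stage 3: solving the linear equation.* We deduce from (16), using only $|u|\le1$, that

$$
\|(G-c)\tau\|_1\lesssim\epsilon\quad\text{for some scalar }c. \tag{17}
$$

Split $V=V_+\oplus V_0$ with $V_0=\ker q$, so that $\tau=\tau_+\otimes|0\rangle\langle0|$. For vectors $\phi,\phi'$ in the Fock space over $V_0$, write $G_{\phi\phi'}=\langle\phi|G|\phi'\rangle$, an operator on the Fock space over $V_+$. Put $X=G_{00}$ and $P_0=\mathbb I\otimes|0\rangle\langle0|$. From (16),

$$
\|(\mathbb I-P_0)G\tau\|_1\lesssim\epsilon,\qquad
\|X\tau_++\tau_+X^\dagger\|_1\lesssim\epsilon,\qquad
\|\tau_+^{1/2}(X+X^\dagger)\tau_+^{1/2}\|_1\lesssim\epsilon. \tag{18}
$$

It remains to bound $(X-c)\tau_+$. If $V_+=0$, take $c=X$. Otherwise use the number basis, with $\tau_+|l\rangle=p_l|l\rangle$, and write $|l|=\sum_\alpha l_\alpha$.

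First consider entries with $p_{l'}/p_l\notin[\frac12,2]$. Eliminating $\overline{X_{ll'}}$ between the last two bounds in (18) gives

$$
|(p_l-p_{l'})X_{l'l}|\le\tilde O(\epsilon)\big(1+\sqrt{p_{l'}/p_l}\big).
$$

Consequently,

$$
p_l|X_{l'l}|\le\tilde O(\epsilon)\,\frac{\sqrt{p_l}}{|\sqrt{p_l}-\sqrt{p_{l'}}|}\lesssim\epsilon. \tag{19}
$$

For the other entries we introduce some notation. Write $Y\approx0$ for a matrix $Y$ if, for every fixed $a\ge1$,

$$
\sup_{1/a\le p_{l'}/p_l\le a}(1+|l|)^a\,|Y_{l'l}|\lesssim\epsilon .
$$

In each such band, $1+|l|$ and $1+|l'|$ are comparable. The relation is therefore preserved by sums, adjoints, and multiplication by polynomials on either side.

The three conditions $Y\tau_+\approx0$, $\tau_+Y\approx0$ and $\tau_+^{1/2}Y\tau_+^{1/2}\approx0$ are equivalent. When they hold, we call $Y$ *negligible*. Negligible matrices have the same closure properties.

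A norm bound $\tilde O(\epsilon)$ implies $Y\approx0$ whenever the entries of $Y$ decay exponentially in each band, uniformly in $\epsilon$. This holds for all the expressions used below, because they contain factors of $\tau_+$.

By (18), $X+X^\dagger$ is negligible and $[X,\tau_+]\approx0$. In a band, $p_l|\ln p_l-\ln p_{l'}|\le a|p_l-p_{l'}|$. Hence $[X,\ln\tau_+]$ is negligible.

Next take a unit vector $u=u_++u_0\in T$, and set

$$
\phi=u_0\cdot b^\dagger|0\rangle,\qquad A_u=\big((1-q)u_+\big)\cdot b^\dagger+\big((q^{-1}-1)\bar u_+\big)\cdot b .
$$

By (12),

$$
\dot\tau_u=A_u\tau_+\otimes|0\rangle\langle0|+\tau_+\otimes\big(|\phi\rangle\langle0|+|0\rangle\langle\phi|\big).
$$

Differentiate the first bound in (16) using (10), and take the vacuum block. This gives

$$
\big\|XA_u\tau_++A_u\tau_+X^\dagger+G_{0\phi}\tau_++\tau_+(G_{0\phi})^\dagger\big\|_1\lesssim\epsilon. \tag{20}
$$

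We check that $G_{0\phi}=-(G_{\phi0})^\dagger-\Delta_{0\phi}$ is negligible. The first term is negligible by the first bound in (18). For the second, apply (10) to $\Delta^{1/2}W(tu)\tau^{1/2}$, which gives

$$
\|\Delta^{1/2}(u\cdot b^\dagger-\bar u\cdot b)\tau^{1/2}\|_2\lesssim\epsilon^{1/2}.
$$

The contribution of $u_+$ is $\Delta^{1/2}\tau^{1/2}$ times a polynomial on the right, so it is $\tilde O(\epsilon^{1/2})$ by (11) and (16). Thus $\|\Delta^{1/2}(\tau_+^{1/2}\otimes|\phi\rangle)\|_2\lesssim\epsilon^{1/2}$. Cauchy–Schwarz and (16) now give $\|\tau_+^{1/2}\Delta_{0\phi}\tau_+^{1/2}\|_1\lesssim\epsilon$, as required.

Equation (20) therefore reduces to $[X,A_u\tau_+]\approx0$. Since

$$
[X,A_u]\tau_+=[X,A_u\tau_+]-A_u[X,\tau_+],
$$

the commutator $[X,A_u]$ is negligible.

The polynomials whose commutator with $X$ is negligible form a complex algebra. It contains $\ln\tau_+$ and every $A_u$. Let $u^{(a)}$ be the component of $u$ in the eigenspace $q=a>0$. Repeated commutation with $\ln\tau_+$ separates $A_u$ into the terms $u^{(a)}\cdot b^\dagger$ and $\overline{u^{(a)}}\cdot b$, since these have the distinct eigenvalues $\pm\ln a$. Because $\widehat T=V$, the vectors $u^{(a)}$ span that eigenspace over $\mathbb C$. So the algebra contains every $b_\alpha$ and $b_\alpha^\dagger$ over $V_+$.

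Now use

$$
[X,b_\alpha^\dagger b_\alpha]_{l'l}=(l_\alpha-l'_\alpha)X_{l'l},\qquad
[X,b_\alpha]_{l-1_\alpha,\,l}=\sqrt{l_\alpha}\,\big(X_{l-1_\alpha,\,l-1_\alpha}-X_{ll}\big).
$$

The first identity extends (19) to all $l'\ne l$. Telescope the second along a path that lowers $l$ to $0$, on which $p_l$ increases. This gives $p_l|X_{ll}-c|\lesssim\epsilon$ with $c=\langle0|X|0\rangle$. Thus all entries of $(X-c)\tau_+$ are uniformly $\tilde O(\epsilon)$.

Let $\Pi_1$ project onto $|l|\le CE$, with $C$ so large that $\|(\mathbb I-\Pi_1)\tau_+\|_1\le\epsilon$. The block $\Pi_1(X-c)\tau_+\Pi_1$ has $E^{O(1)}$ entries, so its trace norm is $\tilde O(\epsilon)$. The columns outside $\Pi_1$ contribute $O(\epsilon)$. For the rows outside $\Pi_1$, use (18) to replace $X\tau_+$ by $-\tau_+X^\dagger$; these rows then contribute $\tilde O(\epsilon)$. This proves (17).

*Stage 4: comparing base points.* Conjugating by $W(u)$, we obtain scalars $c_u$ with $\|(G-c_u)\tau_u\|_1\lesssim\epsilon$ for all $u\in T$ with $|u|\le E$. For two such points with $|u-w|\le1$,

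$$
\operatorname{Tr}\tau_w\Delta\tau_u=-(c_u+\bar c_w)\operatorname{Tr}\tau_w\tau_u+\tilde O(\epsilon).
$$

The left side is $\tilde O(\epsilon)$ by (16) and Cauchy–Schwarz, and $\operatorname{Tr}\tau_w\tau_u$ is bounded below. Hence $c_u+\bar c_w=\tilde O(\epsilon)$.

Taking $w=u$ shows that $\operatorname{Re}c_u=\tilde O(\epsilon)$, and so $c_u-c_w=\tilde O(\epsilon)$. A chain of at most $E+1$ steps gives $c_u=c_0+\tilde O(\epsilon)$.

Finally, $|c_0|\lesssim\epsilon^{1/2}$ by (15), so $|1+c_0|^2=1+\tilde O(\epsilon)$. Multiplying $K$ by a phase yields (9). ∎

## Appendix A Proofs

*Proof of Lemma 3.* We first transfer all $n$ copies. By unitary covariance it suffices to treat $\sigma=\operatorname{diag}(x)$. On the $n$ systems together with the Fock space over $V$, define

$$
A_{\alpha,n}=n^{-1/2}\sum_{l=1}^nY_\alpha^{(l)},\qquad
U_n=\exp\Big[\frac\pi2\sum_\alpha\big(b_\alpha^\dagger A_{\alpha,n}-A_{\alpha,n}^\dagger b_\alpha\big)\Big].
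$$

The term $b_{ij}^\dagger A_{ij,n}$ changes a letter $j$ into $i$ and adds a boson. Since $x_iq_{ij}=x_j$, it preserves the eigenspaces of $\sigma^{\otimes n}\otimes\tau$, as does its adjoint. Thus $U_n$ commutes with this state.

Purify $\sigma$ by $\psi=\sum_i\sqrt{x_i}\,|i,i\rangle$. Identify $\mathrm{Sym}^n(\mathbb C^d\otimes\mathbb C^d)$ with the subspace of at most $n$ particles in the Fock space over $\psi^\perp$, so that $\psi^{\otimes n}$ is the vacuum. Since $\langle\psi,Y_\alpha\psi\rangle=0$, on this subspace

$$
A_{\alpha,n}=a^\dagger(Y_\alpha\psi)\sqrt{1-\mathcal N/n}+\sqrt{1-\mathcal N/n}\;a(Y_\alpha^\dagger\psi)+n^{-1/2}\,\mathrm d\Gamma(P^\perp Y_\alpha P^\perp).
$$

Here $a$, $\mathcal N$ and $\mathrm d\Gamma$ denote annihilation, number and second quantization over $\psi^\perp$, and $P^\perp$ projects onto $\psi^\perp$. Extend $A_{\alpha,n}$ by zero. On finite-particle vectors, these operators and their adjoints converge to $A_\alpha=a^\dagger(Y_\alpha\psi)+a(Y_\alpha^\dagger\psi)$ and its adjoint. The limits satisfy

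$$
[A_\alpha,A_\beta^\dagger]=\operatorname{Tr}\sigma[Y_\alpha,Y_\beta^\dagger]=\delta_{\alpha\beta},\qquad[A_\alpha,A_\beta]=0 .
$$

By Nelson's analytic vector theorem, finite-particle vectors form a core for all the linear and quadratic generators involved. Convergence of self-adjoint generators on a common core implies strong convergence of their unitary groups [18, Theorems VIII.21 and VIII.25].

Hence $U_n$ converges strongly to the beam splitter that sends $A_\alpha^\dagger$ to $b_\alpha^\dagger$. Likewise, if $u_n\to u$, then $(e^{\Xi(u_n)/\sqrt n})^{\otimes n}$ converges strongly to $e^{u\cdot A^\dagger-\bar u\cdot A}$. It follows that

$$
U_n(e^{\Xi(u_n)/\sqrt n})^{\otimes n}-W(u_n)U_n\longrightarrow0\quad\text{strongly}.
$$

Apply this to the vacuum tensored with $\tau$, trace out the purification, and use the commutation above. We obtain

$$
\big\|U_n\big(\sigma(u/\sqrt n)^{\otimes n}\otimes\tau\big)U_n^\dagger-\sigma^{\otimes n}\otimes\tau_u\big\|_1\longrightarrow0,
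$$

uniformly on bounded sets of $u$. The forward transfer appends $\tau$, applies $U_n$, and discards the $n$ systems. The channel $\mathcal S_\sigma$ appends $\sigma^{\otimes n}$, applies $U_n^\dagger$, and discards the bosons.

Now take $n_0=\lfloor\lambda n\rfloor$. The forward transfer on the other $n_1$ copies yields $\tau_{\sqrt{1-\lambda}\,u}+o(1)$. A quantum-limited amplifier of gain $1/(1-\lambda)$ restores the displacement $u$ and replaces $1-q$ by $(1-\lambda)(1-q)$. For small enough $\lambda$, this changes the thermal state by at most $\epsilon/2$ in trace norm. Let $\mathcal A_\sigma$ be the composition of the transfer and the amplifier.

On the first $n_0$ copies, use a fixed informationally complete measurement with linear inversion. Its mean squared error is $O(1/n_0)$. Moving the estimate to a nearest point of $\Theta$ at most doubles its distance from $\rho$, and Chebyshev's inequality supplies $\ell$. ∎

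*Proof of Lemma 4.* The matrices $\mathsf S_2\pm i\mathsf J$ are positive semidefinite. Their null vectors are $w\mp i\mathsf Jw$, with $w\in\ker q\subset\mathbb R^{2m}$. If $P_T$ annihilates such a vector, then $T$ lies in the complex orthogonal complement of $w$. That complement is $q$-invariant, so $\widehat T=V$ forces $w=0$. By convexity in $t$,

$$
\mathsf S_2+sP_T+it\mathsf J>0\qquad(s>0,\ |t|\le1). \tag{21}
$$

Compressing to $N$ gives $\Sigma+itJ>0$. Operator convexity of the inverse gives $\mathsf H_T\ge\Sigma^{-1}$, and the substitution $t\to-t$ shows that $\mathsf H_T$ is real. This proves part 1.

The operator $\hat h$ involves only fields $R_v$ with $v\in N$, which commute with displacements in $T$. In the state $\tau^2/\operatorname{Tr}\tau^2$, these fields are Gaussian with two-point matrix $(\Sigma+iJ)/4$. Formula (1) makes $\hat h$ invariant under real linear changes of these fields. We may therefore assume that $\Sigma=\mathbb I$ and that $J$ is a direct sum of zeros and $2\times2$ blocks with off-diagonal entries $\pm c$, where $0<c<1$.

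A zero block contributes $2R^2$ to $2\hat h$, where $R$ has density proportional to $e^{-2R^2}$. A nonzero block contributes $\beta(l+\frac12)$, where $\beta=\ln\frac{1+c}{1-c}$ and the occupation number $l$ is geometric with ratio $e^{-\beta}$. These contributions commute and are independent. Each has finite exponential moments of every order below one, which proves part 2.

Finally, $\omega_s$ is the centered Gaussian state with two-point matrix $(\mathsf S_2+sP_T+i\mathsf J)/4$. By (21) and Williamson's normal form, it is a product of faithful thermal states after a symplectic change of fields. We claim that $-\ln\omega_s=2\hat h_s+\mathrm{const}$, where $h_s$ has matrix

$$
\frac12\int_{-1}^1(\mathsf S_2+sP_T+it\mathsf J)^{-1}\,dt .
$$

This is an integral form of the usual Gibbs-matrix formula [17]. Both sides transform in the same way under symplectic maps. For one mode with covariance parameter $\lambda>1$, the claim is the identity $\int_{-1}^1(\lambda+t)^{-1}dt=\ln\frac{\lambda+1}{\lambda-1}$.

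As $s\to\infty$, the integrand decreases to $(\Sigma+itJ)^{-1}$ on $N$ and to zero on $T$, by block inversion. Dominated convergence proves part 3. ∎
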